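# Learning Individual Fairness Metrics from Comparable Pairs without a Bias Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

Individual fairness needs a metric that ignores sensitive differences between people. The FACE method of Mukherjee, Yurochkin, Banerjee and Sun (2020) learns one from $n$ comparable pairs in $\mathbb R^d$. Its guarantee contains a bias that does not decrease with $n$, and it requires the sensitive variation to dominate. We analyze a spectral estimator that uses the same pairs and includes FACE as a special case. Under two identifiability conditions, neither of which can be dropped, it removes both limitations. We also determine the minimax rate up to universal constants. When the other parameters are of order one, the rate is $\min\{\sqrt{d/(n\tau)},(d/n)^{1/4}\}$, where $\tau$ is the strength of the weakest relevant factor.

## 1 Introduction

A machine learning (ML) model is individually fair if it gives similar outputs to comparable individuals (Dwork et al., 2012). Comparability is expressed by a metric, which in most applications has to be learned. Any error in that metric is inherited by the models trained with it.

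Mukherjee et al. (2020) proposed FACE for this task. In their model, the difference of two comparable embeddings has covariance $AA^\top+N+\sigma^2I$. The three terms come from sensitive attributes, relevant attributes and noise. The fair metric is given by the projector $\Sigma_0=I-P_{\operatorname{ran}A}$. Write $\lambda=\lambda_{\min}(A^\top A)$ and $\beta=\|N\|$. Their main theorem says that if $\lambda>\beta+\sigma^2$, then with high probability

$$\|\hat\Sigma_{\rm FACE}-\Sigma_0\|\le b+O\big(\sqrt{d/n}\big),\qquad b=\frac{\beta+\sigma^2}{\lambda-\beta-\sigma^2},\tag{1}$$

where the implied constant depends on the model. A better analysis of FACE cannot remove the bias, because every estimator based on the differences has worst-case error of order at least $\beta/\lambda$.

The pairs, however, contain more information than their differences. We use it to improve (1) in four ways.

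1. We replace $b$ by a bias that depends on a tuning parameter, with FACE at one endpoint (Theorem 1).
2. Suppose that comparable samples agree more in their relevant attributes than in their sensitive ones, and that the two subspaces meet only at zero. Then the bias vanishes and dominance is unnecessary (Theorem 2).
3. We prove a matching lower bound (Theorem 3) and show that the bias returns without either condition (Proposition 4).
4. Under the original dominance condition, the bias is removable for almost every model with fewer than $d$ factors (Proposition 5).

Section 2 describes the estimator and earlier work. Section 3 states the guarantees, which are proved in the Appendix.

## 2 Learning fair metrics from comparable pairs

We observe $n$ independent copies of a comparable pair $(\varphi_1,\varphi_2)$ from the factor model of Mukherjee et al. (2020):

$$\varphi_j=\varphi_0+Au_j+Bv_j+\xi_j,\qquad j=1,2.\tag{2}$$

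Here $\varphi_0$ is the mean, $u_j\in\mathbb R^k$ is sensitive, $v_j$ is relevant, and $A$ has known rank $k<d$. The vectors $(u_1,u_2)$, $(v_1,v_2)$, $\xi_1$ and $\xi_2$ are centered and mutually uncorrelated. We take $\operatorname{Cov}(\xi_j)=\sigma^2I/2$ with $\sigma>0$, and normalize $\operatorname{Cov}(u_1-u_2)=I$. Define

$$N=\operatorname{Cov}(Bv_1-Bv_2),\qquad V=\operatorname{Cov}(Bv_1)+\operatorname{Cov}(Bv_2),\qquad U=\operatorname{Cov}(u_1)+\operatorname{Cov}(u_2).$$

With $z=\varphi_1-\varphi_2$, the within-pair and total covariances are

$$\begin{aligned}\operatorname{Cov}(z)&=M+\sigma^2I,& M&=AA^\top+N,\\ \operatorname{Cov}(\varphi_1)+\operatorname{Cov}(\varphi_2)&=T+\sigma^2I,& T&=AUA^\top+V.\end{aligned}\tag{3}$$

### 2.1 TRACE: Total-covariance Rescaled Analysis of Comparable Embeddings

To see why $T$ helps, suppose that $W$ satisfies $A^\top W=I$ and $B^\top W=0$. Then $MW=A$ and $TW=AU$. So $\operatorname{ran}W$ is a generalized eigenspace of $(M,T)$, and $M$ maps it exactly onto the sensitive subspace. Since $T$ may be singular or nearly so, we regularize the eigenproblem.

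Let $S_Z=\frac1n\sum_iz_iz_i^\top$. Let $S_T$ be the sum of the centered sample covariances of $\varphi_1$ and $\varphi_2$, with divisor $n$. We assume either that $\sigma$ is known, and set $\hat\sigma=\sigma$, or that $M$ is singular, and set $\hat\sigma^2=\lambda_{\min}(S_Z)$.

> **Algorithm 1** (TRACE with ridge $\alpha\in(0,\infty]$)
>
> 1. Set $\hat M=S_Z-\hat\sigma^2I$, $\hat T=S_T-\hat\sigma^2I$ and $\hat H=I+\hat T/\alpha$.
> 2. Let $\hat Q$ hold the top $k$ eigenvectors of $\hat H^{-1/2}\hat M\hat H^{-1/2}$.
> 3. Set $\hat A=\hat H^{1/2}\hat Q$ and return $\hat\Sigma_\alpha=I-P_{\operatorname{ran}\hat A}$.

The conditions of our theorems ensure that $\hat H\succ0$.

### 2.2 FACE vs TRACE

At $\alpha=\infty$, TRACE is FACE. Then $S_T$ and $\hat\sigma$ play no role, and only the assumptions on $z$ are needed. A finite ridge discounts directions that vary much more across pairs than within them. This needs no additional supervision, but it does use model (2) for the embeddings themselves.

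### 2.3 Related work

**Fair metric learning.** Mukherjee et al. (2020) is the closest work. Ilvento (2019) and Olson et al. (2026) learn fair metrics from distance or triplet queries, which are a different kind of data.

**PCA in structured noise.** Vaswani and Narayanamurthy (2017) bound the error of PCA in non-isotropic noise. Their bias is already free of $\sigma^2$, but it does not vanish with $n$. Zhang, Cai and Wu (2022) correct for diagonal noise covariance. Duchi et al. (2022) and Wu, Sun and Yang (2025) recover a component that repeated observations share exactly. The latter use a generalized eigenproblem and assume orthogonal loadings. Exact sharing corresponds to $N=0$, where FACE has no bias to remove.

**Separation by two covariances.** The ingredients of Algorithm 1 are known. Subtracting the noise level, whitening and diagonalizing a second covariance is the idea of AMUSE (Tong et al., 1991). A ridge path from PCA to a generalized eigenproblem appears in Golkar et al. (2022). Cai and Li (2017) study perturbations of joint block diagonalization. Song, Yang and Ma (2026) obtain minimax rates for the intersection of two column spaces, whereas our $M$ and $T$ typically have the same column space. Our contribution is a sharp analysis that allows oblique loadings and arbitrarily weak relevant factors. We know of no earlier result that gives the rate in Theorem 3.

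## 3 Theoretical properties of TRACE

Matrix norms are operator norms unless marked otherwise. The symbols $C$, $c$ and $\lesssim$ refer to universal constants. Fix $a\ge1$ with $U\preceq aI$. One can take $a=1$ when the sensitive attributes are uncorrelated or negatively correlated within a pair.

We assume that each $y\in\{z,\varphi_1-\varphi_0,\varphi_2-\varphi_0\}$ satisfies $\|x^\top y\|_{\psi_2}\le\kappa\operatorname{Var}(x^\top y)^{1/2}$ for all $x$. For $t>0$ put

$$\delta=C\kappa^2(\sqrt d+t)/\sqrt n,$$

and assume $\delta\le c$. Let $\mathcal E$ be the event that $S_Z$ and $S_T$ lie between $1-\delta/2$ and $1+\delta/2$ times their targets in (3). Appendix A shows that $\mathbb P(\mathcal E)\ge1-10e^{-t^2}$. On $\mathcal E$ we have $|\hat\sigma^2-\sigma^2|\le\delta\sigma^2/2$, and therefore

$$\pm(\hat M-M)\preceq\delta(M+\sigma^2I),\qquad \pm(\hat T-T)\preceq\delta(T+\sigma^2I).\tag{4}$$

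### 3.1 Learning from pairwise comparisons

The first result makes no further assumption on $A$, $N$ or $V$. Put $Q=I+V/\alpha$ and

$$\lambda_\alpha=\lambda_{\min}(A^\top Q^{-1}A),\qquad \beta_\alpha=\|Q^{-1/2}NQ^{-1/2}\|.$$

**Theorem 1.** *On $\mathcal E$, every $\alpha\in(0,\infty]$ with*

$$\min(\alpha/a,\lambda_\alpha)\ge C\big(\beta_\alpha+\delta\sigma\sqrt{\lambda_\alpha+\sigma^2}\big)\tag{5}$$

*satisfies*

$$\|\hat\Sigma_\alpha-\Sigma_0\|\lesssim\sqrt{\frac\beta\lambda\cdot\frac{\beta_\alpha}{\lambda_\alpha}}+\delta\sqrt{\frac{\beta+\sigma^2}\lambda\Big(1+\frac{\sigma^2}{\lambda_\alpha}\Big)}.\tag{6}$$

*For $\alpha=\infty$, condition (5) can be omitted.*

At $\alpha=\infty$ the bias term is $\beta/\lambda\le b$, and we recover the form of (1) up to constants. That endpoint is a standard kind of PCA bound. The gain comes from finite $\alpha$. Since $N\preceq2V$, we always have $\beta_\alpha\le2\alpha$. So the bias tends to zero with $\alpha$, as long as (5) holds and $\lambda_\alpha$ stays bounded below.

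### 3.2 Removing the bias

Let $K=V/a-N$. We consider the following conditions, with $\gamma,\ell,\beta>0$ and $0\le\tau\le\gamma\beta$.

- **(A1)** $K\succeq\gamma N$.
- **(A2)** $A^\top(I-P_{\operatorname{ran}V})A\succeq\ell I$.
- **(A3)** $\|N\|\le\beta$, and the nonzero eigenvalues of $\Sigma_0K\Sigma_0$ are at least $\tau$.

Condition (A1) expresses comparability. For example, suppose that the cross-covariance of $u_1,u_2$ is $\varrho_u$ times their common covariance, and define $\varrho_v$ likewise. Then (A1) holds for some $a$ and $\gamma$ whenever $\varrho_v>\max(\varrho_u,0)$.

Condition (A2) holds for some $\ell$ exactly when $\operatorname{ran}A\cap\operatorname{ran}V=\{0\}$. Condition (A3) only names parameters: $\beta$ is now an upper bound, and $\tau=0$ is allowed. We do not require $\beta$ or $\sigma^2$ to be smaller than $\lambda$. Define

$$\rho=\frac\beta\ell,\qquad \delta_1=\delta\sqrt{1+\frac{\sigma^2}\ell},\qquad \varepsilon=\frac{\sigma\delta_1}{\sqrt\ell},\qquad \eta=\frac{\delta_1}\gamma+\frac{\varepsilon}{\sqrt{\gamma(\varepsilon+\tau/\ell)}}.$$

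**Theorem 2.** *Assume (A1)–(A3) and $\delta\le c\min(1,\gamma)$. On $\mathcal E$, every $\alpha$ with $C\delta\sigma^2\le\alpha\le c\min(1,\gamma)\ell$ satisfies*

$$\|\hat\Sigma_{a\alpha}-\Sigma_0\|\lesssim\varepsilon+\sqrt\rho\,\delta_1\Big(1+\frac1\gamma\Big)+\sqrt{\frac{\beta}{\gamma(\alpha+\tau)}}\Big(\frac\alpha\ell+\varepsilon\Big).\tag{7}$$

*In particular, if $\alpha_*=C\ell\varepsilon$ lies in this range, then*

$$\|\hat\Sigma_{a\alpha_*}-\Sigma_0\|\lesssim\varepsilon+\sqrt\rho\,\delta_1+\sqrt\rho\,\eta.$$

Every term of the last bound tends to zero with $\delta$. For comparison, (6) and $\lambda\ge\ell$ give the FACE bound $\varepsilon+\sqrt\rho\,\delta_1+\rho$. When $\gamma\ge1$, TRACE replaces the bias $\rho$ by at most $\sqrt{\rho\varepsilon}$, however weak the relevant factors are. Neither $\|A\|$ nor $\|V\|$ enters the bound.

The theorem holds for all admissible $\alpha$ simultaneously, so the ridge may depend on the data. Take $\hat\alpha=2C\delta\hat\sigma\lambda_k(S_Z)^{1/2}$, where $\lambda_k$ denotes the $k$th largest eigenvalue. On $\mathcal E$, Weyl's inequality gives

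$$C\delta\sigma\sqrt{\lambda+\sigma^2}\le\hat\alpha\le3C\delta\sigma\sqrt{\lambda+\beta+\sigma^2}.$$

Thus $\hat\alpha\asymp\alpha_*$ when $\lambda+\beta\lesssim\ell$. Moreover, every fixed model satisfying (A1) and (A2) has some $\tau>0$. For such a model, $\hat\Sigma_{a\hat\alpha}$ has error $O(n^{-1/2})$ on $\mathcal E$, without knowledge of $\ell,\beta,\gamma$ or $\tau$.

### 3.3 The minimax rate

Let $\mathcal P$ be the class of Gaussian models (2) with noise level $\sigma$ that satisfy $U\preceq I$ and (A1)–(A3) with $a=1$. Evaluate $\delta_1,\varepsilon,\eta$ at $\delta=\sqrt{d/n}$ and put

$$\mathcal R=\min\Big\{1,\ \varepsilon+\sqrt\rho\,\delta_1+\min\big(\rho,\sqrt\rho\,\eta\big)\Big\}.$$

**Theorem 3.** *Let $d\ge6$, $k\le d/2$ and $n\ge Cd$. Let $\ell,\beta,\gamma,\sigma>0$ and $0\le\tau\le\gamma\beta$ be arbitrary.*

1. *There is a ridge $\alpha\in\{\alpha_*,\infty\}$, determined by these parameters, such that under every model in $\mathcal P$ we have $\|\hat\Sigma_\alpha-\Sigma_0\|\le C\mathcal R$ with probability at least $1-10e^{-d}$.*
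2. *For every estimator $\hat\Sigma$ there is a model in $\mathcal P$ under which $\|\hat\Sigma-\Sigma_0\|\ge c\mathcal R$ with probability at least $1/7$.*

When $\ell,\beta,\gamma,\sigma\asymp1$, the rate becomes

$$\mathcal R\asymp\min\Big\{\sqrt{\frac d{n\tau}},\ \Big(\frac dn\Big)^{1/4}\Big\}.$$

The fourth root has a simple source. A relevant factor with variance of order $\delta$ cannot be located in the noise. Its covariance with a strong relevant factor can nevertheless be of order $\sqrt\delta$, and this is confounded with a rotation of the sensitive subspace.

Both conditions are needed, and so is the information that FACE discards.

**Proposition 4.** *Let $d\ge6$ and $k\le d/2$. For every $n$, part 2 of Theorem 3 holds with $\min(1,\rho)$ in place of $\mathcal R$ in each of the following cases:*

- *(a) the estimator sees only the differences $z_i$;*
- *(b) the class is defined with $\gamma=\tau=0$;*
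- *(c) the class is defined with $\tau=0$ and with (A2) weakened to $\lambda\ge\ell$.*

### 3.4 Generic models under the dominance condition

The dominance condition of Mukherjee et al. can take the place of (A1), at the cost of uniformity over models. Normalize $\operatorname{Cov}(v_1-v_2)=I$ as they do, so that $N=BB^\top$ and $V=BU'B^\top$ for some $U'\succ0$.

Here we use AMUSE followed by a selection rule. Let $\tilde T$ be $\hat T$ with its eigenvalues below $n^{-1/4}$ set to zero, and let $\hat R=(\tilde T^+)^{1/2}$. Diagonalize $\hat R\hat M\hat R=\sum_i\nu_iy_iy_i^\top$ and put $g_i=\max(\nu_i,0)^{1/2}\tilde T^{1/2}y_i$. Let $\tilde\Sigma$ project out the $k$ longest $g_i$.

**Proposition 5.** *Fix a model with $\lambda>\|N\|$. Suppose that $[A,B]$ has full column rank and that $U$ and $U'$ have no common eigenvalue. Then $\|\tilde\Sigma-\Sigma_0\|=O_P(n^{-1/2})$.*

With fewer than $d$ factors in total, the last two conditions exclude only a Lebesgue-null set of parameters $(A,B,U,U')$.

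### 3.5 Training individually fair ML models with TRACE and SenSR

Suppose that the embeddings have Euclidean diameter at most $R$. Then the learned and exact squared fair distances differ by at most $R^2\|\hat\Sigma-\Sigma_0\|$. Mukherjee et al. (2020) bound the fair gap of SenSR (Yurochkin et al., 2020) in terms of this discrepancy. With (1), its contribution to their bound stays of order $b$. With Theorem 2, it tends to zero.

## 4 Summary and discussion

The bias of FACE comes from reducing each pair to its difference. Under (A1) and (A2), the total covariance of the same data removes it, and one regularized eigenproblem attains the minimax rate.

The results have limits. The optimal ridge depends on the class parameters, and the data-driven ridge is shown to match it only in part of the parameter range. The lower bound uses order $d$ relevant factors, so faster rates may be possible with few of them. We also do not treat a single comparable group, which has no between-group variation to exploit.

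## References

- Cai, Y. and Li, R.-C. (2017). Perturbation analysis for matrix joint block diagonalization. arXiv:1703.00591.
- Duchi, J., Feldman, V., Hu, L. and Talwar, K. (2022). Subspace recovery from heterogeneous data with non-isotropic noise. arXiv:2210.13497.
- Dwork, C., Hardt, M., Pitassi, T., Reingold, O. and Zemel, R. (2012). Fairness through awareness. *ITCS*.
- Golkar, S., Lipshutz, D., Tesileanu, T. and Chklovskii, D. (2022). An online algorithm for contrastive principal component analysis. arXiv:2211.07723.
- Ilvento, C. (2019). Metric learning for individual fairness. arXiv:1906.00250.
- Mukherjee, D., Yurochkin, M., Banerjee, M. and Sun, Y. (2020). Two simple ways to learn individual fairness metrics from data. *ICML*. arXiv:2006.11439.
- Olson, C., Zhang, L., Deng, Z. and Sur, P. (2026). Operationalizing individual fairness via gradient descent and Bradley–Terry models. arXiv:2605.23145.
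- Song, X., Yang, Y. and Ma, C. (2026). Bias-corrected subspace intersection: minimax-optimal shared subspace estimation in multi-view data. arXiv:2609.05617.
- Tong, L., Liu, R., Soon, V. and Huang, Y. (1991). Indeterminacy and identifiability of blind identification. *IEEE Trans. Circuits Syst.* 38.
- Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.
- Vaswani, N. and Narayanamurthy, P. (2017). Finite sample guarantees for PCA in non-isotropic and data-dependent noise. arXiv:1709.06255.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Wu, M., Sun, Q. and Yang, A. Y. (2025). PCA++: how uniformity induces robustness to background noise in contrastive learning. arXiv:2511.12278.
- Yurochkin, M., Bower, A. and Sun, Y. (2020). Training individually fair ML models with sensitive subspace robustness. *ICLR*.
- Zhang, A., Cai, T. T. and Wu, Y. (2022). Heteroskedastic PCA: algorithm, optimality, and applications. *Ann. Statist.* 50.

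## Appendix A. Concentration and a perturbation lemma

Let $y_1,\dots,y_n$ be independent, centered and isotropic, with sub-Gaussian norm at most $\kappa$. Put $\delta_0=C(\sqrt d+t)/\sqrt n$. By Theorem 4.6.1 of Vershynin (2018), with probability at least $1-2e^{-t^2}$,

$$\Big\|\frac1n\sum_i y_iy_i^\top-I\Big\|\le\kappa^2\max(\delta_0,\delta_0^2).$$

Hoeffding's inequality on a $1/2$-net of the sphere gives $\|\bar y\|\le\kappa\delta_0$ with the same probability. Apply the first bound to the standardized versions of $z,\varphi_1,\varphi_2$, and the second to those of $\varphi_1,\varphi_2$. This gives $\mathbb P(\mathcal E)\ge1-10e^{-t^2}$.

Theorems 1 and 2 follow from one deterministic lemma. For $S\succeq0$, write $\|X\|_S=\|S^{1/2}X\|$.

**Lemma A.** *Let $M,T$ be as in (3), with $0\preceq U\preceq I$, $V\succeq0$ and $0\preceq N\preceq\beta I$. Let $\hat M=M+E$ and $\hat T=T+F$ be symmetric and satisfy (4). Suppose that $0<\alpha\le\ell$, $\chi>0$ and $W\in\mathbb R^{d\times k}$ satisfy:*

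- *(i) $A^\top W=I$ and $W^\top(V+\alpha I)W\preceq(\alpha/\ell)I$;*
- *(ii) $G:=V-N+\alpha I\succeq\alpha I/2$ and $N\preceq\chi G$;*
- *(iii) each of $\chi\alpha/\ell$, $(1+\chi)\delta$ and $\delta\sigma^2/\alpha$ is at most a small universal constant $c_0$.*

*Either let $\tau=0$, or assume also:*

- *(iv) $VW=0$, $V-N\succeq\gamma N$ for some $\gamma>0$, and the nonzero eigenvalues of $\Sigma_0(V-N)\Sigma_0$ are at least $\tau$.*

*Put*

$$s=\sqrt{1+\sigma^2/\ell},\qquad\Theta=\delta s\sqrt{1+\chi}+\frac{\alpha/\sqrt\ell+\delta s\sigma}{\sqrt{\alpha+\tau}}.$$

*Then*

$$\sqrt\lambda\,\|\hat\Sigma_\alpha-\Sigma_0\|\lesssim\delta s\sqrt{(1+\chi)(\beta+\sigma^2)}+\sqrt{\beta\chi}\,\Theta.$$

**Proof.** Put $\omega=\alpha/\ell\le1$ and $\zeta=\delta s^2$. By (iii), $(1+\chi)\zeta\le3c_0$. By (i), $\|W\|^2\le1/\ell$. Implied constants below do not depend on $c_0$.

*Step 1: the eigenvalues.* By (4) and (iii), $\hat T+\alpha I\succeq(T+\alpha I)/2\succ0$. By (4) and (i),

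$$W^\top\hat MW\succeq(1-\zeta)I,\qquad W^\top(\hat T+\alpha I)W\preceq(1+\zeta)(1+\omega)I.$$

By the Courant–Fischer theorem, the top $k$ generalized eigenvalues of $(\hat M,\hat T+\alpha I)$ are positive, and their reciprocals satisfy

$$0<\mu_i\le1+\omega+6\zeta\le\min\{3,\,1+1/(2\chi)\}.$$

Let $D=\operatorname{diag}(\mu_i)$. Rescaling the columns of $\hat H^{-1/2}\hat Q$ gives a matrix $\hat W$ with

$$(\hat T+\alpha I)\hat W=\hat M\hat WD,\qquad\hat W^\top\hat M\hat W=I,\qquad\operatorname{ran}\hat A=\operatorname{ran}(\hat M\hat W).$$

*Step 2: dyadic blocks.* For $g\in\{\frac1{2\chi},\frac1\chi,\frac2\chi,\dots\}$, group together the indices $i$ with $1+1/\chi-\mu_i\in[g,2g)$. These blocks cover all $k$ indices. A nonempty block has $g<1+1/\chi$, so there are at most $2(1+\chi)$ nonempty blocks.

Fix one of them. Let $Z$ and $D_g$ be the corresponding parts of $\hat W$ and $D$, and set

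$$\mu=1+1/\chi-2g,\qquad D'=D_g-\mu I,\qquad G_g=V+\alpha I-\mu N=G+(2g-1/\chi)N.$$

Then $\|D'\|\le g$. Condition (ii) gives

$$G\preceq G_g\preceq2(V+\alpha I),\qquad 2gN\preceq G_g.$$

In particular, $\|W\|_{G_g}^2\le2\omega$.

Define $\mathcal L(X)=G_gX-NXD'$. Since $\|x^\top NXD'\|\le\frac12\|x\|_{G_g}\|X\|_{G_g}$, we have, for $X\ne0$,

$$\begin{aligned}\|x^\top\mathcal L(X)\|&\le\tfrac32\|x\|_{G_g}\|X\|_{G_g}&&\text{for all }x,\\ \|x^\top\mathcal L(X)\|&\ge\tfrac12\|x\|_{G_g}\|X\|_{G_g}&&\text{for some nonzero }x\in\operatorname{ran}X.\end{aligned}\tag{8}$$

For the second line, choose a unit vector $y$ attaining $\|X\|_{G_g}$, take $x=Xy$, and consider $x^\top\mathcal L(X)y$.

Put $s_g^2=1+\sigma^2\|Z\|^2$. From $Z^\top\hat MZ=I$ and (4) we get $\|Z\|_M^2\le2(1+\delta s_g^2)$. From $Z^\top(\hat T+\alpha I)Z=D_g$ we get $\|Z\|_T^2\le6$. Hence $\|Z\|_{M+\sigma^2I}$ and $\|Z\|_{T+\sigma^2I}$ are both $\lesssim s_g$.

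For $x\perp\operatorname{ran}A$, the eigenvector equation reads $x^\top\mathcal L(Z)=x^\top(EZD_g-FZ)$. For such $x$ we have $\|x\|_M=\|x\|_N$ and $\|x\|_T=\|x\|_V$. Both $N$ and $V$ are at most $(1+\chi)G_g$. So (4) gives

$$\|x^\top\mathcal L(Z)\|\lesssim\delta s_g\big(\sqrt{1+\chi}\,\|x\|_{G_g}+\sigma\|x\|\big)\qquad\text{for }x\perp\operatorname{ran}A.\tag{9}$$

*Step 3: bounding one block.* Write $Z=WY+X$ with $Y=A^\top Z$. Then $A^\top X=0$ and $\|Y\|\le\|Z\|_M\lesssim1+\sqrt\delta\,s_g$. Apply (8) and (9) to $\mathcal L(X)=\mathcal L(Z)-\mathcal L(WY)$, using $G_g\succeq\alpha I/2$. This yields

$$\|X\|_{G_g}\lesssim\sqrt\omega\,\|Y\|+\delta s_g\big(\sqrt{1+\chi}+\sigma/\sqrt\alpha\big).\tag{10}$$

Now $\|Z\|\le\|Y\|/\sqrt\ell+\sqrt{2/\alpha}\,\|X\|_{G_g}$. By (iii) and $\alpha\le\ell$,

$$s_g\le1+\sigma\|Z\|\lesssim s+s_g\left(\sqrt{\frac{\delta\sigma^2}\ell}+\sqrt{(1+\chi)\delta\cdot\frac{\delta\sigma^2}\alpha}+\frac{\delta\sigma^2}\alpha\right)\lesssim s+\sqrt{c_0}\,s_g.$$

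For small $c_0$, it follows that $s_g\lesssim s$ and $\|Y\|\lesssim1$. We claim that

$$\|Z\|_N\lesssim\Theta/\sqrt g.\tag{11}$$

If $\tau=0$, then (10) and $\|W\|_{G_g}^2\le2\omega$ give $\|Z\|_{G_g}\lesssim\Theta$. The claim follows from $2gN\preceq G_g$.

Now assume (iv). Let $\Pi$ be the projector onto the range of $\Sigma_0(V-N)\Sigma_0$. Since $V-N\succeq\gamma N\succeq0$, both $N$ and $V$ annihilate $W$ and $\Sigma_0-\Pi$. Hence $NZ=N\Pi X$. For $x\in\operatorname{ran}\Pi$ we also have

$$x^\top\mathcal L(\Pi X)=x^\top\mathcal L(Z)-\alpha x^\top WY,\qquad\|x\|_{G_g}^2\ge(\alpha+\tau)\|x\|^2.$$

Then (8) and (9) give $\|\Pi X\|_{G_g}\lesssim\Theta$, and (11) follows as before.

*Step 4: combining the blocks.* Sum the geometric series in (11), and sum the bounds $\|Z\|_{M+\sigma^2I}^2\lesssim s^2$ over the blocks. This gives

$$\|\hat W\|_N\lesssim\sqrt\chi\,\Theta\lesssim\sqrt{c_0},\qquad\|\hat W\|_{M+\sigma^2I}\lesssim s\sqrt{1+\chi}.$$

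Let $\hat Y=A^\top\hat W$. In the identity

$$I=\hat Y^\top\hat Y+\hat W^\top N\hat W+\hat W^\top E\hat W,$$

the last two terms have norm $\lesssim c_0$. So the square matrix $\hat Y$ has smallest singular value at least $1/2$.

Let $y$ be a unit vector in $\operatorname{ran}\hat\Sigma_\alpha$. Then $y^\top\hat M\hat W=0$, that is, $y^\top A\hat Y=-y^\top(N+E)\hat W$. Therefore

$$\|A^\top y\|\lesssim\sqrt{\beta\chi}\,\Theta+\delta s\sqrt{1+\chi}\,\big(\|A^\top y\|+\sqrt{\beta+\sigma^2}\big).$$

Since $\delta s\sqrt{1+\chi}\le3c_0$, the term $\|A^\top y\|$ on the right can be absorbed. This bounds $\|\hat\Sigma_\alpha A\|$. Finally, $\hat\Sigma_\alpha$ and $\Sigma_0$ are projectors of equal rank, so

$$\|\hat\Sigma_\alpha-\Sigma_0\|=\|\hat\Sigma_\alpha P_{\operatorname{ran}A}\|\le\|\hat\Sigma_\alpha A\|/\sqrt\lambda.\qquad\square$$

## Appendix B. Proofs of the results of Section 3

### B.1 Proof of Theorem 1

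Let $\bar\alpha=\min(\alpha/a,\lambda_\alpha)$ and $\vartheta=\bar\alpha/\alpha\in[0,1/a]$. Replace $(U,V,\hat T,\alpha)$ by $(\vartheta U,\vartheta V,\vartheta\hat T,\bar\alpha)$. This leaves the estimator unchanged and preserves (4). Apply Lemma A with

$$\ell=\lambda_\alpha,\qquad\tau=0,\qquad W=Q^{-1}A(A^\top Q^{-1}A)^{-1},\qquad\chi=2\beta_\alpha/\bar\alpha.$$

If $N=0$, use any sufficiently small $\chi>0$ instead.

Condition (i) holds because $\vartheta V+\bar\alpha I=\bar\alpha Q$. Since $N\preceq\beta_\alpha Q$, condition (5) gives $G\succeq\bar\alpha Q/2$, and hence (ii). It also gives (iii), $\chi\le1$ and $\delta s\sigma\le\bar\alpha/\sqrt\ell$. Thus

$$\sqrt\chi\,\Theta\lesssim\delta s+\sqrt{\beta_\alpha/\lambda_\alpha},$$

and (6) follows. If $\alpha=\infty$ and (5) fails, the right side of (6) exceeds a universal constant, while the left side is at most one. $\square$

### B.2 Proof of Theorem 2

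Let $P=I-P_{\operatorname{ran}V}$. Apply Lemma A to $(U/a,V/a,\hat T/a)$, with

$$W=PA(A^\top PA)^{-1},\qquad\chi=\frac{\beta}{\gamma\beta+\alpha}.$$

Then $VW=0$, and $W^\top W\preceq I/\ell$ by (A2). Also $G=K+\alpha I\succeq N/\chi$ and $\chi\le1/\gamma$. So (i)–(iv) hold.

Since $\tau\le\gamma\beta$, we also have $\chi\le\beta/(\alpha+\tau)$. Combining the two bounds on $\chi$ gives

$$\sigma\sqrt{1+\chi}\le\sigma(1+\chi)\le\sigma+\sigma\sqrt{\frac\beta{\gamma(\alpha+\tau)}}.$$

Substitute this and $\chi\le1/\gamma$ into the conclusion of the lemma, and divide by $\sqrt\lambda\ge\sqrt\ell$. The result is (7). $\square$

### B.3 Proof of Theorem 3

**Upper bound.** Take $t=\sqrt d$. Then $\delta\asymp\sqrt{d/n}$, which changes $\mathcal R$ by at most a constant factor. The error of FACE is at most one, so we may assume that $\mathcal R$ is below a small constant. If $\eta\ge\sqrt\rho$, use Theorem 1 with $\alpha=\infty$ and $\lambda\ge\ell$.

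Otherwise $\eta^2\le\sqrt\rho\,\eta\le\mathcal R$, so $\delta/\gamma\lesssim\sqrt{\mathcal R}$. Next we bound $\varepsilon/\gamma$.

- If $\tau/\ell\le\varepsilon$, then $\varepsilon/\gamma\le2\eta^2\le2\mathcal R$.
- If $\tau/\ell>\varepsilon$, then $\varepsilon+\tau/\ell\le2\gamma\rho$, so $\varepsilon/\gamma\le\sqrt{2\rho}\,\eta\le2\mathcal R$.

Also $\varepsilon\le\mathcal R$ and $\ell\varepsilon\ge\delta\sigma^2$. Hence Theorem 2 applies with $\alpha_*$.

**Reduction for the lower bound.** Rescale so that $\ell=1$ and $\beta=\rho$. Let $m=\lfloor(d-k-1)/2\rfloor\ge d/12$. Choose vectors $e_1,\dots,e_k$ and $d\times m$ matrices $J_1,J_2$ whose columns together are orthonormal.

For $r\le1$ and $x\in\{\pm r/\sqrt m\}^m$, we construct models with

$$A=[h_x,e_2,\dots,e_k],\qquad h_x\propto e_1+J_1x.$$

Given $N,K\succeq0$, take independent centered Gaussian vectors $u_1$, $u_2$, $B(v_1-v_2)$ and $B(v_1+v_2)$, with covariances $I/2$, $I/2$, $N$ and $N+2K$. Then $U=I$ and $V=N+K$. The difference and the sum of the pair are independent, with covariances $M+\sigma^2I$ and $M+2K+\sigma^2I$.

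We use Assouad's argument (Tsybakov, 2009). Suppose that the laws of the $n$ pairs have Kullback–Leibler divergence $\mathrm{KL}_n\le1/2$ whenever $x,x'$ differ in one sign. By Pinsker's inequality, under the uniform prior any test gets each sign wrong with probability at least $1/4$. So with probability at least $1/7$, at least $m/8$ signs are wrong.

Now $J_1^\top\Sigma_0e_1=-x/(1+r^2)$. Estimate the signs by those of $-J_1^\top\hat\Sigma e_1$. Each wrong sign contributes at least $r^2/(4m)$ to $\|(\hat\Sigma-\Sigma_0)e_1\|^2$. Hence, for some $x$,

$$\mathbb P_x\big(\|\hat\Sigma-\Sigma_0\|\ge r/6\big)\ge1/7.\tag{12}$$

For centered Gaussians with covariances $S,S'$, the two divergences sum to

$$\tfrac12\|S^{-1/2}(S-S')S'^{-1/2}\|_F^2.\tag{13}$$

A rank-one term $y\tilde y^\top$ of $S-S'$ contributes at most $\|y\|_{S^{-1}}\|\tilde y\|_{S'^{-1}}$ to this Frobenius norm. We apply (12) to three families.

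**Family 1.** Take $h_x=e_1+J_1x$, $N=\rho J_1J_1^\top$ and $K=2\gamma N$. Conditions (A1) and (A2) are immediate. Condition (A3) follows from $J_1^\top\Sigma_0J_1\succeq I/2$ and $\tau\le\gamma\rho$.

For neighbors with loadings $h,h'$, both covariances change by $h(h-h')^\top+(h-h')h'^\top$. Each covariance $S$ dominates both $hh^\top+\sigma^2I$ and $N+\sigma^2I$. Therefore

$$\|h\|_{S^{-1}}^2\le\frac2{1+\sigma^2},\qquad\|h-h'\|_{S^{-1}}^2\le\frac{4r^2}{m(\rho+\sigma^2)},$$

and the same holds with the two models interchanged. By (13), $\mathrm{KL}_n\lesssim r^2/(\delta_1^2(\rho+\sigma^2))$. So (12) holds with

$$r_1=c\min\{1,\ \varepsilon+\sqrt\rho\,\delta_1\}.$$

**Families 2 and 3.** In these families the law of the difference does not depend on $x$. Let $q=\rho/8$, let $0<p\le q$, and suppose that $r^2\le pq$. Define

$$h_x=\frac{2(e_1+J_1x)}{\sqrt{1+r^2/q}},\qquad L_x=\sqrt q\,J_1-\frac{e_1x^\top}{\sqrt q},\qquad N=4L_x\Big(I+\frac{xx^\top}q\Big)^{-1}L_x^\top.$$

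In $\mathbb R^{1+m}$, the projectors onto $(1,x/\sqrt q)$ and onto its orthogonal complement sum to the identity. Multiplying this identity by $2[e_1,\sqrt qJ_1]$ on the left and by its transpose on the right gives

$$h_xh_x^\top+N=4(e_1e_1^\top+qJ_1J_1^\top).\tag{14}$$

Also $N\preceq4L_xL_x^\top$, so $\|N\|\le4(q+r^2/q)\le\rho$. Set $K=144\gamma\Lambda\Lambda^\top$, where

$$\begin{aligned}&\text{Family 2:}&&p=q,&&\Lambda=L_x,\\&\text{Family 3:}&&p=\min\Big\{q,\frac{\tau+\varepsilon}{8\gamma}\Big\},&&\Lambda=\Big[\sqrt qJ_1-\sqrt pJ_2,\ \ \sqrt pJ_2-\frac{e_1x^\top}{\sqrt q}\Big].\end{aligned}$$

*Membership in $\mathcal P$.* In Family 3 the two blocks of $\Lambda$ sum to $L_x$. So in both families $L_xL_x^\top\preceq2\Lambda\Lambda^\top$. This gives (A1) and $\operatorname{ran}V=\operatorname{ran}\Lambda$.

The vector $w=e_1+J_1x/q+J_2x/\sqrt{pq}$ satisfies

$$\Lambda^\top w=0,\qquad\|w\|^2\le3,\qquad w^\top h_x\ge2.$$

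So $h_x$ is at distance at least one from $\operatorname{ran}V$. The vectors $e_2,\dots,e_k$ are orthogonal to $h_x$ and to $\operatorname{ran}V$, and (A2) follows.

The squared cosine of the angle between $w$ and $h_x$ is at least $1/6$. Since $\operatorname{ran}\Lambda\perp w$, Bessel's inequality gives $\Lambda^\top\Sigma_0\Lambda\succeq\Lambda^\top\Lambda/6$. In Family 2, $\Lambda^\top\Lambda\succeq pI$. In Family 3,

$$\Lambda^\top\Lambda\succeq\begin{pmatrix}q+p&-p\\-p&p\end{pmatrix}\otimes I\succeq\frac p3I,$$

because the $2\times2$ matrix has determinant $pq$ and trace at most $3q$. So the nonzero eigenvalues of $\Sigma_0K\Sigma_0$ are at least $8\gamma p\ge\tau$. This proves (A3).

*Divergences.* Only the covariance of the sum depends on $x$. By (14), it dominates $4e_1e_1^\top+4qJ_1J_1^\top+\sigma^2I$. Since $\|x\|$ is constant, this covariance changes between neighbors by $-288\gamma(ye_1^\top+e_1y^\top)$. Here $y=J_1(x-x')$ in Family 2, and $y=\sqrt{p/q}\,J_2(x-x')$ in Family 3. By (13),

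$$\mathrm{KL}_n\lesssim\frac{\gamma^2r^2}{\rho\delta_1^2}\quad\text{in Family 2},\qquad\mathrm{KL}_n\lesssim\frac{\gamma^2pr^2}{\rho\varepsilon^2}\le\frac{\gamma(\tau+\varepsilon)r^2}{\rho\varepsilon^2}\quad\text{in Family 3}.$$

Thus (12) holds with

$$r_2=c\min\Big\{1,\rho,\frac{\sqrt\rho\,\delta_1}\gamma\Big\},\qquad r_3=c\min\Big\{1,\rho,\frac{\sqrt\rho\,\varepsilon}{\sqrt{\gamma(\tau+\varepsilon)}}\Big\}.$$

These choices satisfy $r^2\le pq$ when $c\le1/8$, since then $r_2,r_3\le q$ and $r_3^2\le q(\tau+\varepsilon)/(8\gamma)$. Finally, $\max(r_1,r_2,r_3)\gtrsim\mathcal R$. $\square$

### B.4 Proof of Proposition 4

Use $h_x$ and $N$ from Family 2, with $r=\min(1,q)$.

- For (a), keep $K$ as in Family 2.
- For (b), take $K=0$. The same vector $w$ verifies (A2).
- For (c), take $K=4\gamma(e_1e_1^\top+qJ_1J_1^\top)$. Then (A1) follows from (14). Also $r^2\le q$ gives $\|h_x\|^2\ge2$, so $\lambda\ge1$.

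In each case, (14) shows that the law of the observed data does not depend on $x$. So (12) holds for every $n$. $\square$

### B.5 Proof of Proposition 5

We have $U,U'\succeq I/2$, so $[AU^{1/2},BU'^{1/2}]$ has full column rank. Its product with its transpose is $T$. Hence, with $R_0=(T^+)^{1/2}$, the matrix

$$[O_1,O_2]=R_0[AU^{1/2},BU'^{1/2}]$$

has orthonormal columns, and

$$R_0MR_0=O_1U^{-1}O_1^\top+O_2U'^{-1}O_2^\top.$$

By hypothesis, the $k$ eigenvalues of $U^{-1}$ are separated from the rest of this spectrum.

We use the standard inequality $\|f(X)-f(Y)\|_F\le\operatorname{Lip}(f)\|X-Y\|_F$ for symmetric matrices. Both $\hat M-M$ and $\hat T-T$ are $O_P(n^{-1/2})$. With probability tending to one, $\hat R$ and $\tilde T^{1/2}$ are given by applying to $\hat T$ fixed Lipschitz functions that vanish near zero. So they are within $O_P(n^{-1/2})$ of $R_0$ and $T^{1/2}$.

It follows that, with probability tending to one, exactly $k$ of the $\nu_i$ lie in a small fixed neighborhood of the spectrum of $U^{-1}$. Call their index set $\mathcal I$. Apply the inequality to a function that equals the identity on this neighborhood and vanishes near the other eigenvalues, and then to $f(\nu)=\max(\nu,0)$. This gives

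$$\sum_{i\in\mathcal I}g_ig_i^\top=AA^\top+O_P(n^{-1/2}),\qquad\sum_{i\notin\mathcal I}g_ig_i^\top=N+O_P(n^{-1/2}).$$

The $k\times k$ Gram matrix of $(g_i)_{i\in\mathcal I}$ therefore has smallest eigenvalue $\lambda+o_P(1)$. So $\|g_i\|^2\ge\lambda-o_P(1)$ for $i\in\mathcal I$, while $\|g_i\|^2\le\|N\|+o_P(1)$ for $i\notin\mathcal I$. Since $\lambda>\|N\|$, the rule selects $\mathcal I$ with probability tending to one.

On that event, multiplying the first identity by $\tilde\Sigma$ gives $\tilde\Sigma AA^\top=O_P(n^{-1/2})$. Hence

$$\|\tilde\Sigma-\Sigma_0\|\le\|\tilde\Sigma AA^\top\|/\lambda=O_P(n^{-1/2}).\qquad\square$$
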